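# The Price of Convexity for Minimum Description Length Estimation in Supervised Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Barron and Cover's theory (BC theory) bounds the risk of a two-stage code estimator by a description length. If the code is fixed in advance, the bound holds for every covariate distribution. We ask how much of this guarantee a convex penalty can retain. The penalty may depend on the training covariates, but not on the labels or on the unknown covariate distribution. We study linear regression with Gaussian noise of known variance. For centered Gaussian covariates with arbitrary unknown covariance, convexity is essentially free. Every two-stage code yields a weighted lasso over its codewords whose out-of-sample Kullback-Leibler loss is, with high probability, at most $1+\epsilon$ times the index of resolvability with a confidence term included. This holds whenever that quantity is below a small $\epsilon$-dependent multiple of $1/\log^2 n$. It gives a fast rate for sparse regression without any eigenvalue condition. For arbitrary covariate distributions, convexity essentially squares the description length. If the truth is one of $N$ codewords and $L=\log N$, a convex penalty attains Hellinger risk $O(L^2/n)$. For large $N$ and $n\ge L$, every convex penalty has worst-case risk at least of order $\min\{1,L^2/(n\log L)\}$, whereas the two-stage code attains $2L/n$. The penalties are not claimed to be efficiently computable.**

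***Index Terms*—MDL principle, supervised learning, random design, convex penalty, lasso, risk bound, lower bound.**

## I. Introduction

BC theory [2] turns the minimum description length (MDL) principle into an inequality: the risk of the estimator defined by a two-stage code is at most the redundancy of that code. The redundancy is in turn at most the index of resolvability, which is the best sum of an approximation error and a parameter description length per sample. In supervised learning this holds for every covariate distribution, provided that the code does not depend on the covariates [5], [1].

In practice the search over codewords is usually replaced by likelihood maximization with a convex penalty. Barron et al. [3] and Chatterjee and Barron [4] brought lasso into BC theory for fixed design. Kawakita and Takeuchi [1] did so for Gaussian random design with unknown covariance. Their penalty depends on the training covariates through column normalization, and they explain why such dependence is both natural and hard to analyze. Their bound contains the $\ell_1$ norm of the true parameter, where a two-stage code would give the number of nonzero coefficients times a logarithm. They leave other penalties and non-Gaussian covariates open.

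We consider all convex penalties at once:

*Given a two-stage code, is there a convex penalty, computed from the training covariates alone, that generalizes as well as the code?*

The answer depends on the class of covariate distributions, as Table I shows.

**TABLE I.** Order of the worst-case Hellinger loss when the truth is one of $e^L$ codewords. Entries are capped at one. The second row is a bound in probability.

| design | two-stage code | convex penalty |
|---|---|---|
| fixed (in-sample loss) | $L/n$ | $L/n$ (Section III-B) |
| Gaussian, unknown covariance | $L/n$ | $L/n$ if $n\gtrsim L\log^2 n$ (Theorem 1) |
| arbitrary, unknown | $L/n$ | between $L^2/(n\log L)$ and $L^2/n$ (Theorems 3, 4) |

The first row is a preparatory step, and the other two are the main results. The last row shows that the gap between fixed and random design stressed in [1] is real. No choice of convex penalty removes it for general covariates.

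### A. Risk Bounds for Convex Penalties

Later work on BC theory treats general penalties [6], [7] and two-stage codes for linear regression [8]. It bounds the risk of given procedures, and does not determine what the best convex penalty can do.

For sparse regression, lasso attains the fast rate under restricted eigenvalue conditions [9]. Without them, coordinate-separable penalties can be limited to the slow rate [10]. The closest work is that of Kelner et al. [11] on Gaussian covariates and penalties $\|A\theta\|_1$. They obtain nearly optimal rates when the dependency graph of the covariates is known and has small treewidth. They also construct covariances for which every $A$, even one chosen with knowledge of the covariance, needs polynomially many samples to recover logarithmically sparse vectors. Corollary 2 shows that a general convex penalty needs no structural assumption on the correlations.

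Optimal regularizers are studied under other criteria in [12], [13]. Lower bounds for broad classes of convex penalties are known in proportional asymptotics for Gaussian or rotationally invariant designs [14], [15]. Theorem 4 is a finite-sample bound for penalties that depend arbitrarily on the design, and it comes from ignorance of the covariate distribution.

Aggregation methods attain the rate $(\log N)/n$ in random design under boundedness assumptions [16], [17]. They lie outside the class studied here. For example, $Q$-aggregation solves a convex program, but its linear term depends on the labels. If label-dependent penalties were allowed, every estimator would be a convex penalized estimator.

### B. Organization of the Paper

Section II defines the estimators. Section III recalls BC theory and treats fixed design. Section IV states the main results, Section V proves them, and Section VI concludes. The standard tools (A1)–(A7) are stated in the Appendix.

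## II. Convex Penalized Estimators in Supervised Learning

The covariates $x_1,\dots,x_n\in\mathbb R^m$ are i.i.d. with unknown distribution $q_*$. The labels are $y_i=x_i^T\theta^*+\sigma\xi_i$, with independent standard Gaussian noise $\xi_i$. Since $\sigma$ is known, we divide the data by it and take $\sigma=1$. In matrix form, $Y=X\theta^*+\xi$.

Write $p_\theta(y|x)=N(y|x^T\theta,1)$ and $p_*=p_{\theta^*}$. With $h=\theta-\theta^*$, the Kullback-Leibler divergence and the squared Hellinger distance are

$$\mathscr D(p_*,p_\theta)=\tfrac12E_{q_*}(x^Th)^2,\qquad d_H^2(p_*,p_\theta)=2E_{q_*}\big[1-e^{-(x^Th)^2/8}\big].$$

The truncated error $\mathscr E(h):=E_{q_*}\min\{1,(x^Th)^2\}$ satisfies

$$\mathscr E(h)/5\le d_H^2(p_*,p_\theta)\le2\mathscr E(h).\tag{1}$$

A *two-stage code* consists of a countable set $\widetilde\Theta\subset\mathbb R^m$ and a function $\tilde L$ with $\sum_{v\in\widetilde\Theta}e^{-\tilde L(v)}\le1$. It may depend on $n$ but not on the data.

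**Definition 1 (Convex Penalized Estimator):** A measurable estimator $\hat\theta(x^n,y^n)$ is *convex penalized* if, for each $x^n$, there is a convex function $\mathrm{Pen}(\cdot|x^n):\mathbb R^m\to(-\infty,\infty]$, not identically infinite, such that for all $y^n$

$$\hat\theta\in\arg\min_\theta\big\{\tfrac12\|Y-X\theta\|^2+\mathrm{Pen}(\theta|x^n)\big\}.$$

For fixed $X$, let $F(Y)=X\hat\theta$. Adding the optimality conditions at $Y$ and $Y'$ gives

$$\|F(Y)-F(Y')\|^2\le\langle F(Y)-F(Y'),Y-Y'\rangle.\tag{2}$$

Hence $F$ is monotone and 1-Lipschitz, and $0\le a^T\nabla F\,a\le\|a\|^2$ almost everywhere.

**Definition 2 (Codebook Lasso):** Let $S\subset\mathbb R^m$ be finite and $c\in\mathbb R^S$. For a probability vector $\omega$ on $S$, put $\theta_\omega=\sum_u\omega_uu$. The *codebook lasso with weights $c$* is $\hat\theta=\theta_{\hat\omega}$, where $\hat\omega$ minimizes

$$\tfrac12\|Y-X\theta_\omega\|^2+\sum_{u\in S}c_u\omega_u .$$

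Adding a constant to $c$ changes nothing, so the last term can be regarded as a weighted $\ell_1$ norm. If $S$ and $c$ depend only on $x^n$, this estimator is convex penalized, with $\mathrm{Pen}(\theta|x^n)=\min\{\sum_uc_u\omega_u:\theta_\omega=\theta\}$. Moving $\hat\omega$ toward a vertex $v\in S$ shows that

$$\langle Y-X\hat\theta,\,X(\hat\theta-v)\rangle\ge\sum_u\hat\omega_u(c_u-c_v).\tag{3}$$

Below, $\gamma$ is the standard Gaussian measure in the relevant dimension, and $\mathsf w(T)=E_{z\sim\gamma}\sup_{t\in T}\langle z,t\rangle$ is the Gaussian width. The letter $C$ denotes absolute constants.

## III. Barron and Cover's Theory and Convex Penalties

### A. The Guarantee for Two-Stage Codes

Let $\ddot\theta$ minimize $-\log p_v(y^n|x^n)+2\tilde L(v)$ over $\widetilde\Theta$. For every $q_*$, BC theory gives (see [1, Section III])

$$E\,d_H^2(p_*,p_{\ddot\theta})\le\inf_{v\in\widetilde\Theta}\big\{\mathscr D(p_*,p_v)+2\tilde L(v)/n\big\}.\tag{4}$$

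This is our benchmark. The index of resolvability is the right side with $\tilde L$ in place of $2\tilde L$.

### B. Fixed Design

We choose the weights so that, on pure noise, each codeword wins with at least the probability that the code assigns to it.

**Lemma 1 (Balanced Weights):** Let $S$ be finite with $\sum_{v\in S}e^{-\tilde L(v)}\le1$, and let $Z$ be a matrix that is one-to-one on $S$. There is a vector $c=c(Z)\in\mathbb R^S$ such that every cell

$$\mathcal C_v(Z):=\{g:\langle g,Z(u-v)\rangle\le c_u-c_v\ \text{ for all }u\in S\}$$

satisfies $\gamma(\mathcal C_v(Z))\ge e^{-\tilde L(v)}$. Moreover, the cell contains a point $g_v$ with

$$\|g_v\|^2\le2\tilde L(v),\qquad\gamma\{g:\ g_v\pm g/\sqrt2\in\mathcal C_v(Z)\}\ge e^{-2\tilde L(v)}.\tag{5}$$

The first assertion is the classical existence theorem for semi-discrete optimal transport [18]. The second uses a symmetrization argument of Milman and Pajor [19]. We include both proofs.

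Take the weights $c(X)$ and put $\rho=\operatorname{dist}(\xi,\mathcal C_v(X))$. The right side of (3) is at least $\langle g,X(\hat\theta-v)\rangle$ for every $g\in\mathcal C_v(X)$. Choosing the $g$ nearest to $\xi$ gives

$$\langle X(\hat\theta-\theta^*),X(\hat\theta-v)\rangle\le\rho\|X(\hat\theta-v)\|.$$

Using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $2\rho\|b\|-\|b\|^2\le\rho^2$, we obtain

$$\|X(\hat\theta-\theta^*)\|^2\le\|X(v-\theta^*)\|^2+\rho^2.\tag{6}$$

This is the usual bound by the distance from the noise to a subdifferential [20]. By (A2), $E\rho^2\le2\tilde L(v)$. Thus the in-sample risk is at most the in-sample index of resolvability.

### C. The Difficulty in Random Design

Inequality (6) does not control the loss at a new covariate. The estimator ranges over a convex hull whose dimension may far exceed $n$, and $X$ annihilates many of its directions. For a fixed penalty, one would show that the error lies in a fixed set on which $X$ is well behaved. Here that set depends on $X$ through one real weight per codeword, and there may be exponentially many codewords. A union bound over the weights is useless.

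## IV. Main Results

### A. Gaussian Covariates With Unknown Covariance

Fix a two-stage code, $n\ge3$ and $\eta\in(0,1/20]$. Let $k=\lceil\eta n\rceil$, and let $X_1$ consist of the first $k$ rows of $X$. We use the codebook lasso on all $n$ observations, with

$$S=\{v\in\widetilde\Theta:\tilde L(v)\le k/20\},\qquad c=c(X)+\eta\,c(X_1).\tag{7}$$

Kraft's inequality gives $\log|S|\le k/20$. If $S$ is empty or $X_1$ is not one-to-one on $S$, set $\hat\theta=0$. Under the hypotheses below, this almost surely does not happen.

**Theorem 1 (Risk Bound for Gaussian Covariates):** There is an absolute constant $c_0>0$ with the following property. Let $q_*=N(0,\Sigma)$ with any positive definite $\Sigma$, and let $\theta^*\in\mathbb R^m$. For $v\in\widetilde\Theta$ and $\tau\ge1$, put

$$\mathscr R:=\mathscr D(p_*,p_v)+\frac{\big(\sqrt{\tilde L(v)}+\sqrt\tau\big)^2}{n}.$$

If $\mathscr R\le c_0\eta^5/\log^2n$, then with probability at least $1-6e^{-\tau}$ every solution of the codebook lasso (7) satisfies

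$$\mathscr D(p_*,p_{\hat\theta})\le(1+11\eta)\,\mathscr R.$$

The estimator does not use $\Sigma$, $v$ or $\tau$. The first part of the weights controls the in-sample error. The second confines the error to a set determined by $X_1$, on which the remaining rows act as fresh data. The following lemma, which is our main tool, shows that this set is small in the unknown geometry of $\Sigma$.

**Lemma 2 (Uniform Width Bound):** Fix nonzero $a_1,\dots,a_N\in\mathbb R^m$. Let $k\ge700$ and $\log N\le k/20$. Let $G$ be a $k\times m$ matrix with i.i.d. $N(0,1/k)$ entries. With probability at least $1-3e^{-k/10}$, the following holds simultaneously for all sets $T=\{\pm\alpha_ja_j:j\le N\}$ with $\alpha_j>0$ and all $\delta\in[1,k/700]$. If

$$\gamma\{g\in\mathbb R^k:\langle g,Gt\rangle\le1\ \text{ for all }t\in T\}\ge e^{-\delta/2},\tag{8}$$

then for all $r,s>0$,

$$\mathsf w\big(\{h\in s\operatorname{conv}T:\|h\|\le r\}\big)\le6r\sqrt\delta+Cs\log k.\tag{9}$$

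The $N$ scale factors $\alpha_j$ may depend on $G$ in any way.

### B. Application to Sparse Regression

Suppose that a bound $M^2\ge\max_j\Sigma_{jj}$ is known. Use the code

$$v=\frac{z}{M\sqrt n}\quad(z\in\mathbb Z^m),\qquad\tilde L(v)=1+\sum_{j:z_j\ne0}\log(4mz_j^2).\tag{10}$$

**Corollary 2:** Let $q_*=N(0,\Sigma)$ with $\Sigma$ positive definite and $\Sigma_{jj}\le M^2$. Let $\theta^*$ have $s\ge1$ nonzero entries, and put

$$L^*=1+s\log(5m)+2s\log\Big(1+\frac{M\sqrt n\,\|\theta^*\|_1}{s}\Big).$$

If $\tau\ge1$ and $(\sqrt{L^*}+\sqrt\tau)^2\le c_0\eta^5n/\log^2n$, then the estimator (7) built from (10) satisfies, with probability at least $1-6e^{-\tau}$,

$$\mathscr D(p_*,p_{\hat\theta})\le(1+11\eta)\frac{(\sqrt{L^*}+\sqrt\tau)^2}{n}.$$

The correlations are arbitrary, and $s$ need not be known. Under the same assumptions, the lasso bound of [1] is of order $M\|\theta^*\|_1\sqrt{(\log m)/n}$. Here the $\ell_1$ norm appears only inside a logarithm.

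### C. Arbitrary Covariate Distributions

Now let the codebook $S$ have $N\ge2$ elements, each of length $L=\log N$. Given $X$, form $S_X\subset S$ by keeping one codeword for each distinct value of $Xu$. Use the codebook lasso on $S_X$ with weights $2c(X)$. Among its minimizers $\hat\omega$, take one with the smallest support.

**Theorem 3 (Distribution-Free Risk Bound):** For every distribution $q_*$ on $\mathbb R^m$, every $\theta^*\in S$ and every $n$, this convex penalized estimator satisfies

$$E\,d_H^2(p_*,p_{\hat\theta})\le CL^2/n.$$

No moment condition is needed. The next theorem shows that the square is necessary, up to a factor $\log L=\log\log N$.

**Theorem 4 (Lower Bound for All Convex Penalties):** There are absolute constants $c_1>0$ and $N_0$ with the following property. Let $m=N\ge N_0$, $L=\log N$ and $n\ge L$. There are finitely supported distributions $q_1,\dots,q_J$ on $\mathbb R^N$, with $J\le N$, such that every convex penalized estimator satisfies

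$$\max_{j\le J}E_j\,d_H^2(p_*,p_{\hat\theta})\ge c_1\min\Big\{1,\frac{L^2}{n\log L}\Big\}.$$

Here $E_j$ refers to $q_*=q_j$ and $\theta^*=\mathbf e_j$, the $j$th coordinate vector.

The task in Theorem 4 is to find a single relevant feature whose coefficient is known. By (4), the two-stage code has risk at most $2L/n$. By (6), a convex penalty has in-sample risk at most $L/n$. Yet for $n=\lceil L^{3/2}\rceil$ and $N\to\infty$, no convex penalty has worst-case out-of-sample risk tending to zero.

## V. Proofs of Theorems, Lemmas and Corollary

### A. Proof of Lemma 1

Let $\pi_u\propto e^{-\tilde L(u)}$ be a probability vector, so that $\pi_u\ge e^{-\tilde L(u)}$. Consider

$$\Phi(c)=E_{g\sim\gamma}\max_u\{\langle g,Zu\rangle-c_u\}+\sum_u\pi_uc_u.$$

This convex function is unchanged when a constant is added to $c$. If $\min_uc_u=0$, it is at least $\sum_u\pi_uc_u$. Hence it has minimizers, and we take the one of least norm. Ties in the maximum have probability zero, so $\partial\Phi/\partial c_v=\pi_v-\gamma(\mathcal C_v)$. Therefore $\gamma(\mathcal C_v)=\pi_v$.

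Next put $f(a)=\gamma\{g:a\pm g/\sqrt2\in\mathcal C_v\}$. This function is log-concave by (A7). If $a\sim\nu_0:=N(0,I/2)$ is independent of $g$, then $a\pm g/\sqrt2$ are independent standard Gaussian vectors. Thus $\nu:=f\nu_0/\pi_v^2$ is a probability measure. Let $g_v$ be its mean. Jensen's inequality gives

$$0\ge\log f(g_v)\ge E_\nu\log f=\mathrm{KL}(\nu\|\nu_0)+2\log\pi_v\ge\|g_v\|^2-2\tilde L(v).$$

The last step holds because a translate of $\nu_0$ minimizes the divergence from $\nu_0$ among measures with a given mean. This proves (5), and $g_v\in\mathcal C_v$ follows by convexity. ∎

### B. Proof of Lemma 2

For $\Lambda\succeq0$, define the effective dimension $\operatorname{df}(\Lambda)=\operatorname{Tr}[\Lambda(I+\Lambda)^{-1}]$. For $b\ge1$ we have $\operatorname{df}(b\Lambda)\le b\operatorname{df}(\Lambda)$. Differentiating with respect to $\log b$ also gives

$$\operatorname{df}(\Lambda)\log b\le\log\frac{\det(I+b\Lambda)}{\det(I+\Lambda)}\le\operatorname{df}(b\Lambda)\log b.\tag{11}$$

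*Step 1: $G$ preserves volumes.* Let $\mathcal U$ be the union of the spaces $\operatorname{span}(a_i,a_{i'})$. Write $V(t_1,\dots,t_j)$ for the Gram determinant. We claim that, with probability at least $1-3e^{-k/10}$, all $t_1,\dots,t_j\in\mathcal U$ satisfy

$$\begin{aligned}V(Gt_1,\dots,Gt_j)&\le4^jV(t_1,\dots,t_j)&&(j\le k),\\V(Gt_1,\dots,Gt_j)&\ge500^{-j}V(t_1,\dots,t_j)&&(j\le k/4).\end{aligned}\tag{12}$$

Volume preservation of this kind is due to Magen and Zouzias [21].

By padding the $a_i$ with zeros, we may assume $m\ge2k$. Fix $j$ of the spaces, and a space of dimension $2j$ containing them. Let $Q$ be the $2j\times2j$ Gram matrix of $G$ in an orthonormal basis of this space. For linearly independent $t_i$, the ratio of the Gram determinants in (12) lies between the products of the $j$ smallest and the $j$ largest eigenvalues of $Q$. For dependent $t_i$, both determinants vanish.

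Since $k\operatorname{Tr}Q\sim\chi^2_{2jk}$, we have $\operatorname{Tr}Q\le4j$ except with probability $(2/e)^{jk}\le e^{-jk/5}$. The product of the $j$ largest eigenvalues is then at most $4^j$.

If $j\le k/4$, then $\det Q$ is a product of $2j$ independent variables $\chi^2_\nu/k$ with $\nu>k/2$. For $l=\lfloor k/8\rfloor$,

$$E(\chi^2_\nu/k)^{-l}=\prod_{i=1}^l\frac{k}{\nu-2i}\le4^l.$$

By Markov's inequality, $\det Q\ge(4e)^{-2j}$ except with probability $e^{-2jl}\le e^{-jk/5}$. The product of the $j$ smallest eigenvalues is then at least $(64e^2)^{-j}\ge500^{-j}$.

There are at most $N^{2j}\le e^{jk/10}$ choices of spaces, and $\sum_{j\ge1}2e^{-jk/10}\le3e^{-k/10}$. This proves the claim.

From now on, fix $G$ satisfying (12), and any $T,\delta$ satisfying (8). Let $\mathcal K$ be the closed convex cone generated by the finitely many matrices $(t-t')(t-t')^T$ with $t,t'\in T$. Note that $t-t'\in\mathcal U$. For $\Lambda\in\mathcal K$ we have

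$$\begin{aligned}\det(I+G\Lambda G^T)&\le\det(I+4\Lambda),\\\det(I+G\Lambda G^T)&\ge\tfrac12\det(I+\Lambda/500)\quad\text{if }\operatorname{df}(\Lambda/500)\le k/8.\end{aligned}\tag{13}$$

Indeed, write $\Lambda=\sum_it_it_i^T$ with $t_i\in\mathcal U$. By the Cauchy–Binet formula, the $j$th elementary symmetric function of the eigenvalues of $\Lambda$ is the sum of $V$ over all $j$-element subfamilies of $(t_i)$. The same holds for $G\Lambda G^T$ and $(Gt_i)$. Summing (12) over $j$ gives the first line.

For the second line, normalize the elementary symmetric functions of $\Lambda/500$ to sum to one. They form the distribution of a sum of independent Bernoulli variables with mean $\operatorname{df}(\Lambda/500)$. By Markov's inequality, the terms with $j\le k/4$ carry at least half of the total.

*Step 2: $GT$ has small width after few directions are damped.* Let $\kappa=C\log k\ge1$ be the constant in (A6). We find $\Lambda_0\in\mathcal K$ such that $W=G\Lambda_0G^T$ satisfies

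$$\operatorname{df}(W)\le3\delta,\qquad\mathsf w\big((I+W)^{-1/2}GT\big)\le1+3\kappa.\tag{14}$$

The argument adapts the $\ell$-position method of Figiel, Tomczak-Jaegermann and Pisier; see [22].

Put $b=\log|T|$ and $\phi(g)=b^{-1}\log\sum_{t\in T}e^{b\langle g,Gt\rangle}$. This convex function satisfies $\phi(0)=1$ and $\phi(g)\ge\max_t\langle g,Gt\rangle\ge0$. Its gradient lies in $\operatorname{conv}(GT)$. Its Hessian is $b$ times the covariance matrix of a distribution on $GT$, so it lies in $G\mathcal KG^T$.

With $\lambda=\delta/\kappa$, minimize

$$\lambda E\phi(\Gamma^{1/2}g)+\tfrac12(\operatorname{Tr}\Gamma-\log\det\Gamma)$$

over positive definite $\Gamma$. The sublevel sets are compact, so a minimizer exists. The gradient of $E\phi(\Gamma^{1/2}g)$ in $\Gamma$ is $\frac12E\nabla^2\phi(\Gamma^{1/2}g)$. Hence the minimizer satisfies

$$\Gamma^{-1}=I+W,\qquad W:=\lambda E\nabla^2\phi(\Gamma^{1/2}g)\in G\mathcal KG^T.$$

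Put $D=\operatorname{df}(W)=\operatorname{Tr}(W\Gamma)$ and $f(g)=\nabla\phi(\Gamma^{1/2}g)$. By (A3), $\lambda E[f(g)g^T]=W\Gamma^{1/2}$. Convexity gives $\langle a,\nabla\phi(a)\rangle\ge\phi(a)-1$, and therefore

$$D=\lambda E\langle\Gamma^{1/2}g,f(g)\rangle\ge\lambda\big(\mathsf w(\Gamma^{1/2}GT)-1\big).\tag{15}$$

Let $\|\cdot\|_*$ be the norm on $\operatorname{span}(GT)$ with unit ball $\operatorname{conv}(GT)$. Since $\|f\|_*\le1$, (A6) yields $E\|W\Gamma^{1/2}g\|_*\le\lambda\kappa=\delta$.

Let $\Pi$ be the Euclidean projection onto the convex set in (8). Then $\langle a,\Pi(g)\rangle\le\|a\|_*$ on $\operatorname{span}(GT)$, and $\nabla\Pi\succeq0$. Also, $E\|g-\Pi(g)\|^2\le\delta$ by (A2). Since $W\Gamma^{1/2}\succeq W\Gamma$, two applications of (A3) give

$$\delta\ge E\langle W\Gamma^{1/2}g,\Pi(g)\rangle\ge E\langle W\Gamma g,\Pi(g)\rangle\ge D-\sqrt{D\delta}\ge\frac{D-\delta}2.$$

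The third inequality uses Cauchy–Schwarz and $\operatorname{Tr}[(W\Gamma)^2]\le D$. Thus $D\le3\delta$, and (15) gives (14).

*Step 3: Transfer from $GT$ to $T$.* Put $\epsilon=1/(500e)$ and

$$\Psi(\Lambda)=\log\det(I+\epsilon\Lambda)-\log\det(I+G\Lambda G^T).$$

If $\Lambda\in\mathcal K$ and $\operatorname{df}(\epsilon\Lambda)\le k/24$, the second line of (13) applies. Together with (11) it gives

$$\Psi(\Lambda)\le1-\operatorname{df}(\epsilon\Lambda).\tag{16}$$

For $0\le a\le1$, the first line of (13) and (11) give

$$\Psi(a\Lambda_0)\ge\log\frac{\det(I+\epsilon aW/4)}{\det(I+aW)}\ge-\operatorname{df}(W)\log\frac4\epsilon\ge-27\delta.\tag{17}$$

Since $1+27\delta\le28\delta<k/24$, (16) and (17) show that $\operatorname{df}(\epsilon a\Lambda_0)$ never equals $k/24$. By continuity from $a=0$, we have $\operatorname{df}(\epsilon\Lambda_0)<k/24$.

Choose $\zeta>0$ with $\sqrt\zeta\,\mathsf w(T)\le1$. Maximize $\Psi(\Lambda)-\zeta\operatorname{Tr}(\Lambda-\Lambda_0)$ over the closed set

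$$\{\Lambda\in\Lambda_0+\mathcal K:\operatorname{df}(\epsilon\Lambda)\le k/24\}.$$

By (16), a maximizer $\Lambda$ exists. It satisfies $\Psi(\Lambda)\ge\Psi(\Lambda_0)\ge-27\delta$, so

$$\operatorname{df}(\epsilon\Lambda)\le28\delta<k/24.\tag{18}$$

The constraint on $\operatorname{df}$ is therefore inactive. For $a=t-t'$ with $t,t'\in T$, the derivative in the direction $aa^T$ must be nonpositive. Since $G\Lambda G^T\succeq W$, this implies

$$\epsilon\,a^T(I+\epsilon\Lambda)^{-1}a\le(Ga)^T(I+W)^{-1}Ga+\zeta\|a\|^2.$$

By (A4) and (14),

$$\mathsf w\big((I+\epsilon\Lambda)^{-1}T\big)\le\mathsf w\big((I+\epsilon\Lambda)^{-1/2}T\big)\le(2+3\kappa)/\sqrt\epsilon.\tag{19}$$

*Step 4: Conclusion.* Let $P=I-(I+\epsilon\Lambda)^{-1}$. If $\|h\|\le r$ and $h\in s\operatorname{conv}T$, then

$$\langle z,h\rangle\le r\|Pz\|+s\max_{t\in T}\langle z,(I-P)t\rangle.$$

By (18), $E\|Pz\|\le\sqrt{\operatorname{Tr}P}\le6\sqrt\delta$. Taking expectations and using (19) proves (9). ∎

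### C. Proof of Theorem 1

Write $\|h\|_\Sigma=\|\Sigma^{1/2}h\|$, $\Delta=\theta^*-v$, and

$$R=2n\mathscr R=n\|\Delta\|_\Sigma^2+\Big(\sqrt{2\tilde L(v)}+\sqrt{2\tau}\Big)^2.$$

We have $2\le R\le2c_0\eta^5n/\log^2n$. For small $c_0$ this implies

$$v\in S,\qquad 1\le2R\le k/700,\qquad\tau\le k/10,\qquad\sqrt{2\tau}\le\eta\sqrt n.$$

If $S=\{v\}$, there is nothing to prove. Almost surely, $X_1$ is one-to-one on $S$.

Let $g_v$ be the point given by Lemma 1 for $Z=X_1$, and put

$$b_u=c_u(X_1)-c_v(X_1)-\langle g_v,X_1(u-v)\rangle.$$

The set in (5) is $\{g:|\langle g,X_1(u-v)\rangle|\le\sqrt2\,b_u\text{ for all }u\}$. It has positive measure, so $b_u>0$ for $u\ne v$.

*In-sample bound.* Put $h=\hat\theta-v$, $B=\sum_u\hat\omega_ub_u$ and $\rho=\operatorname{dist}(\xi,\mathcal C_v(X))$. The weights $\eta c(X_1)$ contribute

$$\eta B+\eta\langle g_v,X_1h\rangle\ge\eta B-\eta\|g_v\|\,\|Xh\|$$

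to the right side of (3). The derivation of (6) therefore gives

$$\|X(h-\Delta)\|^2+2\eta B\le\|X\Delta\|^2+(\rho+\eta\|g_v\|)^2.$$

By (A1) and (A2), except with probability $2e^{-\tau}$,

$$\rho\le\sqrt{2\tilde L(v)}+\sqrt{2\tau},\qquad\|X\Delta\|\le(\sqrt n+\sqrt{2\tau})\|\Delta\|_\Sigma.$$

Using (5), we obtain

$$\|X(h-\Delta)\|^2+2\eta B\le(1+\eta)^2R.\tag{20}$$

*The error lies in a small set.* Apply Lemma 2 with

$$G=X_1\Sigma^{-1/2}/\sqrt k,\qquad a_u=\sqrt k\,\Sigma^{1/2}(u-v),\qquad\alpha_u=1/(\sqrt2\,b_u)\qquad(u\ne v).$$

The vectors $a_u$ are deterministic, and $Ga_u=X_1(u-v)$. By (5), condition (8) holds with $\delta=2R$. Thus (9) holds except with probability $3e^{-k/10}\le3e^{-\tau}$.

By (20), $\sqrt2B\le3R/\eta$. Hence

$$\sqrt k\,\Sigma^{1/2}h=\sum_{u\ne v}\sqrt2\,\hat\omega_ub_u\,(\alpha_ua_u)\in(3R/\eta)\operatorname{conv}T.\tag{21}$$

Let $\mathcal H$ be the set of unit vectors $\Sigma^{1/2}(h'-\Delta)/\|h'-\Delta\|_\Sigma$, where

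$$\sqrt k\,\Sigma^{1/2}h'\in(3R/\eta)\operatorname{conv}T,\qquad\|h'-\Delta\|_\Sigma\ge\sqrt{R/n}.$$

This set depends on the data only through $X_1$. Since $\|\Delta\|_\Sigma\le\sqrt{R/n}$ and $k\ge\eta n$, each of its elements is a difference of two vectors. The first has norm at most 2 and lies in $3\eta^{-3/2}\sqrt R\operatorname{conv}T$. The second lies on a fixed segment of length at most one starting at the origin. By (9), for small $c_0$,

$$\mathsf w(\mathcal H)\le C\eta^{-3/2}\sqrt R\,\log n\le\eta\sqrt n.$$

*Out-of-sample bound.* The matrix $X_2$ of the remaining $n-k$ rows is independent of $\mathcal H$. By (A5), except with probability $e^{-\tau}$,

$$\inf_{a\in\mathcal H}\|X_2\Sigma^{-1/2}a\|\ge\sqrt{n-k-1}-\eta\sqrt n-\sqrt{2\tau}\ge(1-3\eta)\sqrt n.$$

If $n\|h-\Delta\|_\Sigma^2<R$, we are done. Otherwise, (21) shows that the direction of $\Sigma^{1/2}(h-\Delta)$ belongs to $\mathcal H$. Then (20) gives

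$$n\|h-\Delta\|_\Sigma^2\le\frac{(1+\eta)^2}{(1-3\eta)^2}R\le(1+11\eta)R.$$

The left side is $2n\mathscr D(p_*,p_{\hat\theta})$. The exceptional probabilities sum to at most $6e^{-\tau}$. ∎

### D. Proof of Corollary 2

The Kraft sum of (10) is $e^{-1}(1+\pi^2/(12m))^m\le1$. Round the nonzero coordinates of $\theta^*$ independently and without bias to neighboring grid points. The rounded vector $v$ satisfies $E\|v-\theta^*\|_\Sigma^2\le s/(4n)$, so some outcome has $\mathscr D(p_*,p_v)\le s/(8n)$.

Its integer coordinates obey $|z_j|\le1+M\sqrt n|\theta_j^*|$. Concavity of the logarithm gives $\tilde L(v)\le L^*-s\log(5/4)\le L^*-s/8$. Hence $\mathscr R\le(\sqrt{L^*}+\sqrt\tau)^2/n$, and Theorem 1 applies. ∎

### E. Proof of Theorem 3

We show that the estimator combines about $L$ codewords, and that each costs about $L/n$.

*Step 1: Few codewords are used.* Fix $X$, and let $v\in S_X$ satisfy $Xv=X\theta^*$. Put $f(\xi)=X(\hat\theta-\theta^*)$ and $\rho=\operatorname{dist}(\xi,\mathcal C_v(X))$. Since the weights are $2c(X)$, (3) gives

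$$\langle\xi-f,f\rangle\ge\langle g+g',f\rangle\qquad\text{for all }g,g'\in\mathcal C_v(X).$$

Let $g$ be the point of the cell nearest to $\xi$. Taking first $g'=g$ and then $g'=g_v$ yields

$$\langle\xi,f\rangle\le2\rho\|f\|-\|f\|^2\le\rho^2,\qquad\|f\|\le\rho+\sqrt{2L}.\tag{22}$$

Let $\hat A$ be the support of $\hat\omega$. The points $Xu$, $u\in\hat A$, are affinely independent. Otherwise the objective would be affine, hence constant, along an affine dependence, and we could shrink the support.

Let $\alpha$ be a small vector supported on $\hat A$ with sum zero. At the data $Y+\sum_u\alpha_uXu$, the vector $\hat\omega+\alpha$ has the same residual and support as before, so it is optimal. Thus $\nabla f$, where it exists, acts as the identity on a space of dimension $|\hat A|-1$. By (2),

$$|\hat A|\le1+\operatorname{Tr}\nabla f\quad\text{almost everywhere}.$$

This is the familiar link between support size and degrees of freedom [23].

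Apply (A3) to $(\|f\|^2+L)f$ and use $f^T\nabla f\,f\ge0$. This gives

$$E\big[(\|f\|^2+L)\operatorname{Tr}\nabla f\big]\le E\big[(\|f\|^2+L)\langle\xi,f\rangle\big].$$

By (A1) and (A2), $E\rho^4\le CL^2$. Together with (22), we obtain

$$E\big[|\hat A|(\|f\|^2+L)\big]\le CL^2.\tag{23}$$

*Step 2: Generalization in a fixed subspace.* For nonempty $A\subset S$, let $V_A=\operatorname{span}\{u-\theta^*:u\in A\}$. For an integer $K\ge1$, put

$$Z_{A,K}=\sup\{\mathscr E(h):h\in V_A,\ \|Xh\|^2\le K\}.$$

We claim that

$$E\exp(nZ_{A,K}/8)\le e^{4K|A|}.\tag{24}$$

We combine a forward and a backward martingale, as Hanneke [24] does for monotone error regions. Define

$$\psi_i(x)=\sup\Big\{\min\{1,(x^Th)^2\}:h\in V_A,\ \sum_{l<i}(x_l^Th)^2\le K\Big\},\qquad U=\sum_{n/2<i\le n}\psi_i(x_i).$$

For every $i\le n$ we have $Z_{A,K}\le E_{q_*}\psi_i$. Conditioning successively on the past and using $e^{-a}\le1-a/2$ on $[0,1]$ gives

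$$E\exp(nZ_{A,K}/4-U)\le1.\tag{25}$$

Next, let $H_1,\dots,H_i$ be the diagonal entries of the orthogonal projection onto $\{(x_l^Th)_{l\le i}:h\in V_A\}$. Their sum is at most $|A|$, and $(x_i^Th)^2\le H_i\sum_{l\le i}(x_l^Th)^2$. Treating $H_i\le1/2$ and $H_i>1/2$ separately gives $\psi_i(x_i)\le2KH_i$.

Condition on the unordered sample $\{x_1,\dots,x_i\}$ and on $x_{i+1},\dots,x_n$. This determines all later terms of $U$. By exchangeability, the conditional mean of $\psi_i(x_i)$ is at most $2K|A|/i\le4K|A|/n$. Conditioning successively and using $e^a\le1+2a$ on $[0,1]$ gives $Ee^U\le e^{8K|A|}$. With (25), the Cauchy–Schwarz inequality proves (24).

*Step 3: Union over supports.* Put

$$Q=\sum_{A,K}\exp\big(nZ_{A,K}/8-5K|A|-L|A|\big).$$

There are at most $e^{Lr}$ sets of size $r$, so (24) gives $EQ\le\sum_{r,K\ge1}e^{-Kr}<1$. Keep only the term with $A=\hat A$ and $K=\lfloor\|f\|^2\rfloor+1$. Since $\hat\theta-\theta^*\in V_{\hat A}$,

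$$n\,\mathscr E(\hat\theta-\theta^*)/8\le|\hat A|\,(5\|f\|^2+5+L)+\log Q.$$

Take expectations, and use $E\log Q\le0$, (23) and (1). ∎

### F. Proof of Theorem 4

On half of the covariate space, the features form a grid of dimension $d$. There, (2) forces the estimator either to be biased or to follow the noise in many directions. Following the noise requires many features. On the other half, each false feature has rare large values, which cause errors at new covariates.

*Step 1: Construction.* Put

$$\beta=\lceil\sqrt L\rceil,\quad\ell=12\beta,\quad d=\Big\lfloor\frac L{2\log\ell}\Big\rfloor,\quad K=\lceil16e^{L/4}\rceil,\quad p=\min\Big\{\frac1d,\frac L{8n}\Big\},$$

and $H=2^NdN\ell\sqrt n$. For large $N$ we have $J:=\ell^dK\le N$, $\beta\ge3$, $50\le d\le n/4$ and $d\ge L/(2\log L)$.

Index the first $J$ features by pairs $j=(a,l)$, with $a\in\{1,\dots,\ell\}^d$ and $1\le l\le K$. The other features are identically zero. Define a reference distribution $q_0$ as follows.

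- For each $i\le d$, with probability $1/(2d)$ the covariate has *type $i$*. Then $x_{(a,l)}=a_i$ for all $(a,l)$.
- With probability $1/2$ it has *type 0*. Then its $J$ entries are independent, equal to $0$ with probability $1-p$ and to each of $\pm H$ with probability $p/2$.

The distribution $q_j$ is the same, except that entry $j$ is always zero in type 0.

Fix $X$, and let $n_i$ be the number of rows of type $i$. Call $j$ *clean* if it vanishes on every row of type 0. Let $\mu_a\in\mathbb R^n$ equal $a_i$ on rows of type $i\ge1$ and zero on rows of type 0. If $j=(a,l)$ is clean and $\theta^*=\mathbf e_j$, then $Y\sim N(\mu_a,I)$. For every $a$, write $E_a$ for expectation under this law.

Let $\mathcal I=\{i\ge1:1\le n_i\le4n/d\}$. For $i\in\mathcal I$, let $o_i$ be the indicator vector of the rows of type $i$, divided by $\sqrt{n_i}$. Define the bias and the slope

$$b_i(a)=E_a\langle o_i,F(Y)\rangle-\sqrt{n_i}\,a_i,\qquad s_i(a)=E_a[o_i^T\nabla F\,o_i]\in[0,1].$$

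Call $(a,i)$ *costly* if $|b_i(a)|>\beta$ or $s_i(a)>1/2$. Let $\nu(X,a)$ be the number of $i\in\mathcal I$ for which $(a,i)$ is costly.

*Step 2: At least half of the pairs are costly.* Fix $i\in\mathcal I$ and all coordinates of $a$ except $a_i$. Let $\mu=\mu_a-\sqrt{n_i}\,a_io_i$, which does not depend on $a_i$, and put

$$\chi(t)=t-E\langle o_i,F(\mu+to_i+\xi)\rangle.$$

At $t=\sqrt{n_i}\,a_i$ we have $\chi=-b_i(a)$ and $\chi'=1-s_i(a)$. By (2), $\chi'$ is the convolution of a nonnegative function with the standard normal density $\varphi$. Since $\varphi(t+r)+\varphi(t-r)\ge2e^{-r^2/2}\varphi(t)$, integration over $0\le r\le1/2$ gives

$$\chi(t+\tfrac12)-\chi(t-\tfrac12)\ge e^{-1/8}\chi'(t).$$

Suppose that $\ell'\ge2$ of the $\ell$ values of $a_i$ are not costly. Between the smallest and the largest of them, the nondecreasing function $\chi$ increases by at most $2\beta$. The points $\sqrt{n_i}\,a_i$ are at least one apart, so $(\ell'-2)e^{-1/8}/2\le2\beta$. Thus $\ell'\le6\beta=\ell/2$, and

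$$\ell^{-d}\sum_a\nu(X,a)\ge|\mathcal I|/2.\tag{26}$$

*Step 3: Each costly pair contributes to the risk.* Let $j=(a,l)$ be clean, with $q_*=q_j$ and $\theta^*=\mathbf e_j$. We show that

$$E_a\,\mathscr E(\hat\theta-\mathbf e_j)\ge\frac p{16}\big(\nu(X,a)-4\big).\tag{27}$$

First suppose $|b_i(a)|>\beta$. The prediction error at a covariate of type $i$ is $\langle o_i,F\rangle/\sqrt{n_i}-a_i$. By (A1), $\langle o_i,F\rangle$ has variance at most one. By Chebyshev's inequality, the error has magnitude at least $\beta/(2\sqrt{n_i})$ with probability at least $1/2$. Type $i$ therefore contributes at least

$$\frac1{4d}\min\Big\{1,\frac{Ld}{16n}\Big\}\ge\frac p8.\tag{28}$$

Next consider the slopes. Let $P$ be the projection onto $O=\operatorname{span}\{o_i:i\in\mathcal I\}$. Put $\hat B=\{j'\le J:|\hat\theta_{j'}|\ge1/H\}$. For a set $B$ of features, let $O_B=\operatorname{span}\{PX\mathbf e_{j'}:j'\in B\}$. Since $\|PX\mathbf e_{j'}\|\le\ell\sqrt n$, the vector $PF$ lies within $\epsilon:=N\ell\sqrt n/H$ of $O_{\hat B}$.

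Fix $B$ and a unit vector $o\in O$ orthogonal to $O_B$. On the event $\{\hat B=B\}$ we have $|\langle o,F\rangle|\le\epsilon$. Along any line parallel to $o$, the function $\langle o,F\rangle$ is nondecreasing and Lipschitz. Its derivative therefore integrates to at most $2\epsilon$ over the part of the line where $|\langle o,F\rangle|\le\epsilon$. As $\varphi\le1/2$,

$$E_a\big[o^T\nabla F\,o\;1\{\hat B=B\}\big]\le\epsilon.$$

Sum this over an orthonormal basis of the orthogonal complement of $O_B$ in $O$, and over all $B$. The trace of $\nabla F$ on $O_{\hat B}$ is at most $\dim O_{\hat B}\le\min\{|\hat B|,d\}$. Since $2^Nd\epsilon=1$, we obtain

$$\sum_{i\in\mathcal I}s_i(a)\le E_a\min\{|\hat B|,d\}+1.\tag{29}$$

Put $r=\min\{|\hat B\setminus\{j\}|,d\}$. At a new covariate of type 0, some feature in $\hat B\setminus\{j\}$ is nonzero with probability at least $1-(1-p)^r\ge pr/2$. For at least one of the two signs of that feature, the prediction error has magnitude at least one. Type 0 thus contributes at least $pE_ar/8$. By (29), this is at least

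$$\frac p8\Big(\sum_{i\in\mathcal I}s_i(a)-2\Big).$$

Adding the contributions (28) proves (27).

*Step 4: The design does not reveal $a$.* The likelihood ratio of $X$ under $q_j$ relative to $q_0$ is $(1-p)^{-n_0}1\{j\text{ is clean}\}$. Let $W_a$ be its average over the $K$ indices $j=(a,l)$, and write $E_0$ for expectation under $q_0$.

Given the types, $W_a$ is an average of $K$ independent variables with mean one. Its variance is at most $(1-p)^{-n}/K\le e^{2pn}/K\le1/16$. Hence $E_0(1-W_a)_+=\frac12E_0|W_a-1|\le1/8$. Since $0\le\nu\le d$,

$$E_0[W_a\,\nu(X,a)]\ge E_0\,\nu(X,a)-d/8.$$

For $i\ge1$, the count $n_i$ is binomial with mean $n/(2d)\ge2$. Thus $\Pr(n_i=0)\le e^{-2}$ and $\Pr(n_i>4n/d)\le1/8$, so $E_0|\mathcal I|\ge0.73d$. Averaging (27) over $j$ and using (26) gives

$$\frac1J\sum_jE_j\,\mathscr E(\hat\theta-\mathbf e_j)\ge\frac p{16}(0.24d-4)\ge\frac{pd}{100}\ge\frac1{100}\min\Big\{1,\frac{L^2}{16\,n\log L}\Big\}.$$

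The theorem follows from (1). ∎

## VI. Conclusion

For Gaussian covariates of unknown covariance, a convex penalty computed from the design reproduces the resolvability guarantee of any two-stage code, once the resolvability is below a small multiple of $1/\log^2n$. For arbitrary covariates this is impossible. In the worst case, the description length $L$ of a uniform codebook must be replaced by a quantity between $L^2/\log L$ and $L^2$.

Two logarithmic gaps remain: the factor $\log^2n$ in the hypothesis of Theorem 1, and the factor $\log L$ between Theorems 3 and 4. The lower bound uses rare and very large covariate values, and it does not cover penalties tuned on the labels. The constructions use one variable per codeword, so they concern the statistical power of convex penalties and do not provide fast algorithms.

## Appendix: Gaussian Tools

Let $g$ be a standard Gaussian vector in $\mathbb R^k$.

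**(A1)** *Concentration* [25]. If $f$ is real-valued and 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\Pr(f(g)>Ef(g)+\sqrt{2\tau})\le e^{-\tau}$.

**(A2)** *Talagrand's transport inequality* [26], applied to $\gamma$ conditioned on a closed set $B$, gives $E\operatorname{dist}(g,B)^2\le2\log(1/\gamma(B))$.

**(A3)** *Stein's identity.* If a vector field $f$ is locally Lipschitz, and $f$ and $\nabla f$ grow at most polynomially, then $E[f(g)g^T]=E\nabla f(g)$.

**(A4)** *Sudakov–Fernique inequality* [27]. If $T$ is finite and the matrices $A,A'$ satisfy $\|A(t-t')\|\le\|A'(t-t')\|$ for all $t,t'\in T$, then $\mathsf w(AT)\le\mathsf w(A'T)$.

**(A5)** *Gordon's theorem* [28]. Let $A$ have $k$ rows and i.i.d. standard Gaussian entries, and let $\mathcal H$ be a fixed set of unit vectors. With probability at least $1-e^{-\tau}$,

$$\inf_{a\in\mathcal H}\|Aa\|\ge\sqrt{k-1}-\mathsf w(\mathcal H)-\sqrt{2\tau}.$$

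**(A6)** *Pisier's $K$-convexity bound* [22, Chapter 2]. Let $f$ map $\mathbb R^k$, $k\ge2$, into a normed space of dimension at most $k$, and let $A=E[f(g)g^T]$. Then, with $\kappa=C\log k$,

$$(E\|Ag\|_*^2)^{1/2}\le\kappa\,(E\|f(g)\|_*^2)^{1/2}.$$

**(A7)** *Prékopa's theorem* [29]. Marginals of log-concave functions are log-concave.
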